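# How Many Covariates Must Be Tested Jointly? Forward Model Selection without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of Testing-Based Forward Model Selection in Kozbur (2020) restricts heteroskedastic designs in two ways. It bounds sparse eigenvalues, and it bounds the $\ell_1$ norms of the vectors $\eta_{jS}$ that residualize one covariate on others. This paper asks what the second restriction achieves alone. If $\|\eta_{jS}\|_1\le L$, then testing groups of $\lfloor L\rfloor$ covariates, with deletions, attains squared prediction error $O(s_0^{L}\log p/n)$, however small the eigenvalues are. Smaller groups do not give uniform consistency. The proof needs only a scale-free index of partial correlation, which either restriction bounds. The Lasso rate $s_0\log p/n$, with $O(s_0)$ selections, is obtained when the $\eta_{jS}$ decay quickly. It is also obtained for designs with a fixed number of factors, whatever the loadings and idiosyncratic variances. Under a bound on the index alone, a higher power of $s_0$ is shown to be unavoidable for these procedures.

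**Keywords:** model selection, forward regression, collinearity, sparsity, joint hypothesis tests.

## 1. Introduction

This paper studies forward selection in sparse linear regressions whose covariates may be almost collinear. Near collinearity is common in economic data. Covariates may be adjacent lags of a persistent series, may nearly satisfy an accounting identity, or may be driven by a few factors. A group of such covariates can predict the outcome well although none of them is significant alone. Forward selection then stops too early.

Existing guarantees for forward selection usually exclude this possibility through a minimal sparse eigenvalue. Examples are Wang (2009), Das and Kempe (2011), Zhang (2011), and the analysis of Testing-Based Forward Model Selection (TBFMS) in Kozbur (2020). Condition 4 of the last paper also contains a second restriction. Let $\beta_{jS}$ be the coefficient vector from regressing covariate $j$ on the covariates in $S$, and let $\eta_{jS}=(1,-\beta_{jS}')'$. The condition requires a bound on
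$$L=\max_{|S|<K,\ j\notin S}\|\eta_{jS}\|_1 .$$
There, this bound serves only to control the test statistics. It is compatible with arbitrarily small eigenvalues. For instance, $L\le2$ when the correlations are $\rho^{|j-k|}$, for every $|\rho|<1$.

The question considered here is whether a bound on $L$ can replace the eigenvalue conditions. It can, provided that covariates are tested jointly. Call the largest size of a tested group the *depth* of the procedure. There are three main findings.

1. **The required depth is exactly $\lfloor L\rfloor$.** At this depth, a forward procedure with deletions has squared prediction error $O(s_0^L\log p/n)$. Omitting the deletions costs a logarithm. At any smaller depth, the error can remain equal to one for every sample size.
2. **The Lasso rate is often retained.** This happens if the entries of $\beta_{jS}$ decay quickly. It also happens at depth $r+1$ for designs with $r$ factors.
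3. **A weaker condition suffices.** The proof uses only the largest eigenvalue $\Lambda$ of the correlation matrices of leave-one-out residuals. This index is at most $L$ and at most the reciprocal of the minimal sparse eigenvalue. For $\Lambda\ge16$, the worst-case exponent of $s_0$ lies between $\log_2\Lambda-2$ and $\Lambda$.

Several earlier papers treat ill-conditioned designs. The closest is Kelner, Koehler, Meka and Moitra (2020). They analyze forward regression without condition numbers in attractive and walk-summable Gaussian graphical models, which satisfy $L\le 2$ after rescaling. Their outcome is itself a node of the graphical model, whereas the coefficients here are arbitrary. Kelner, Koehler, Meka and Rohatgi (2021, 2023) use knowledge of the covariance matrix or its graph, assuming small treewidth or few outlying eigenvalues. The same authors (2024) treat latent factors by a rescaled Lasso, with a sample size quadratic in $s_0$ in the worst case. For a fixed number $r$ of factors, the present results reduce this dependence to linear, at the cost of searching over $p^{r+1}$ groups.

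Some restriction on the design is needed. For general designs, guarantees depend on a restricted condition number (Axiotis and Sviridenko, 2020), and there is complexity-theoretic evidence that conditioning cannot be ignored (Zhang, Wainwright and Jordan, 2014). Nearly collinear pairs already force a slow rate on the Lasso (Zhang, Wainwright and Jordan, 2017). To the author's knowledge, no polynomial-time method was known to attain a rate $\mathrm{poly}(s_0)\log p/n$ under a general bound on $L$ or $\Lambda$ alone.

Some of the tools come from elsewhere. The constant $\Gamma_d$ below is a group analogue of the reciprocal submodularity ratio of Das and Kempe (2011). Inequality (A.2) is a self-bounding property in the sense of McDiarmid and Reed (2006). Greedy steps over groups are used for set functions with limited complementarity by Feige and Izsak (2013). Comparing the cost of a deletion with the last forward gain follows Zhang (2011). Factor width is due to Boman, Chen, Parekh and Toledo (2005), and the trace argument applied to it generalizes Foster's identity for electrical networks.

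## 2. Precursor: The Explanatory Power of Small Groups

### 2.1. Framework

The data satisfy $y_i=x_i'\theta_0+\varepsilon_i$ for $i=1,\dots,n$, with $x_i\in\mathbb R^p$. The support $S_0$ of $\theta_0$ has size $s_0\ge1$. Write $X$ for the design matrix and $\mathbf x_j$ for its columns. Use the inner product $\langle a,b\rangle=n^{-1}\sum_i a_ib_i$, with norm $\|\cdot\|$. Let $G$ be the Gram matrix of the columns, and let $P_S$ project onto the span of $\{\mathbf x_j:j\in S\}$. For a vector $f$, the gain from adding a group $J$ to a model $S$ is
$$D_f(J\mid S)=\|P_{S\cup J}f\|^2-\|P_Sf\|^2 .$$

Fix an integer $K\geq s_0$. Throughout, the principal submatrices $G_U$ with $|U|\le K$ are positive definite, so that the $\eta_{jS}$ are defined. No quantitative bound on their eigenvalues is imposed.

**Definition 1.** For $j\in U$, let $u_{j|U}$ be the residual of $\mathbf x_j$ on the other covariates in $U$, scaled to unit norm. Let $R_U$ be the Gram matrix of these residuals. Set
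$$\Lambda=\max_{|U|\le K}\lambda_{\max}(R_U).$$

The matrix $R_U$ is $G_U^{-1}$ rescaled to unit diagonal. Its off-diagonal entries are the negatives of partial correlations. Thus $\Lambda\ge1$ is the least constant with $G_U^{-1}\preceq\Lambda\,\mathrm{Diag}(G_U^{-1})$ for all $|U|\le K$.

**Definition 2.** For an integer $d\geq1$, let $\Gamma_d\ge1$ be the least constant such that
$$D_f(T\mid S)\le\Gamma_d\max_{J\subseteq T,\ |J|\le d}D_f(J\mid S)$$
for all $f$ and all disjoint $S,T$ with $|T|\le s_0$ and $|S\cup T|\le K$.

These gains have a matrix form. Let $H=G_T-G_{TS}G_S^{-1}G_{ST}$ and $h_j=\langle\mathbf x_j-P_S\mathbf x_j,f\rangle$. Then
$$D_f(J\mid S)=h_J'H_J^{-1}h_J\qquad(J\subseteq T),\tag{2.1}$$
and every $h\in\mathbb R^T$ arises from some $f$. Hence $L$, $\Lambda$ and $\Gamma_d$ depend only on $G$, and they are also defined for a population covariance matrix. Rescaling the covariates changes neither $\Lambda$ nor $\Gamma_d$.

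### 2.2. Formal Analysis

Let $\varphi_{\min}(K)=\min_{|U|\le K}\lambda_{\min}(G_U)$. When $G$ has unit diagonal, the inequality of Das and Kempe (2011) used in Kozbur (2020) gives $\Gamma_1\le s_0/\varphi_{\min}(K)$. The first theorem gives a substitute that does not involve $\varphi_{\min}(K)$.

**Theorem 1.** *The bound $\Lambda\le L$ always holds. If $G$ has unit diagonal, then also $\Lambda\le1/\varphi_{\min}(K)$. If $\Lambda<d+1$, then*
$$\Gamma_d\le\prod_{m=d+1}^{s_0}\frac{m}{m-\Lambda}\le\frac{d+1}{d+1-\Lambda}\,s_0^{\Lambda}.$$

Empty products equal one. When $\Lambda\le d\le|T|$, the proof gives the simple inequality
$$D_f(T\mid S)\le\sum_{J\subseteq T,\ |J|=d}D_f(J\mid S).\tag{2.2}$$
A group then explains no more than its subgroups of size $d$ explain in total.

The next theorem gives two cases in which the exponent drops to one. A matrix has *factor width* at most $d$ if it equals $\sum_aw_aw_a'$ for vectors $w_a$ with at most $d$ nonzero entries each.

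**Theorem 2.**

*(a) Suppose $\Lambda<d+1$. Suppose also that there are $B>0$ and $b>1$ with the following property. For all $|S|<K$, $j\notin S$ and $k\ge1$, the absolute entries of $\beta_{jS}$ other than the $k-1$ largest sum to at most $Bk^{-b}$. Then*
$$\Gamma_d\le\frac{4(d+1)m^{\Lambda}}{d+1-\Lambda}\,s_0,$$
*where the integer $m$ depends only on $B$ and $b$.*

*(b) Suppose $G_U^{-1}$ has factor width at most $d$ for every $|U|\le K$. Then $\Lambda\le d$ and $\Gamma_d\le s_0$.*

These hypotheses need only hold for a matrix close to $G$. Say that $G$ is *$\kappa$-comparable* to $\Sigma$ if, for some $c>0$, $c\Sigma_U\preceq G_U\preceq\kappa c\Sigma_U$ for all $|U|\le K$.

**Lemma 1.** *If $G$ is $\kappa$-comparable to $\Sigma$, then $\Lambda(G)\le\kappa\Lambda(\Sigma)$ and $\Gamma_d(G)\le\kappa\Gamma_d(\Sigma)$.*

In particular, the depth that suffices for $\Sigma$ also suffices for $G$.

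## 3. Forward Model Selection with Joint Tests

### 3.1. Framework

Define the empirical and expected losses
$$\ell(S)=\|y-P_Sy\|^2,\qquad \mathscr E(S)=\min_{\mathrm{supp}(\theta)\subseteq S}\mathrm E\|y-X\theta\|^2 .$$
Write $\mathscr D(J\mid S)=\mathscr E(S)-\mathscr E(S\cup J)$. A group $J$ is *admissible* at $S$ if it is disjoint from $S$ and $1\le|J|\le d$. For each admissible group, let $T_{JS}\in\{0,1\}$ be a test of $\mathscr D(J\mid S)=0$, with statistic $W_{JS}$.

**Algorithm 1 (TBFMS of depth $d$).** Start from $\widehat S=\varnothing$. While some admissible $J$ has $T_{J\widehat S}=1$, add such a group with the largest $W_{J\widehat S}$. Return least squares $\widehat\theta$ on $\widehat S$.

Depth one is the procedure of Kozbur (2020). The second algorithm uses a concrete threshold $t>0$ and allows deletions.

**Algorithm 2 (Forward selection of depth $d$ with deletions).** Start from $\widehat S=\varnothing$ and repeat the following round.

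1. Find an admissible $J$ maximizing $g=\ell(\widehat S)-\ell(\widehat S\cup J)$. If there is none, or if $g\le t$, stop and return least squares $\widehat\theta$ on $\widehat S$.
2. Add $J$ to $\widehat S$.
3. Repeat $d$ times: if removing some covariate raises $\ell$ by at most $g/(2d)$, remove one such covariate.

Each round fits $O(p^d)$ regressions. Write $\widehat s=|\widehat S|$ for the final model size.

### 3.2. Formal Analysis

The first condition extends the power, size and continuity requirements of Kozbur (2020) to groups.

**Condition 1 (Tests).** There are constants $0<c'<c$ and $0<c''\le1$ such that, with probability at least $1-\delta$, the following hold for all $|S|\le K-d$ and all admissible $J,J'$.

1. $T_{JS}=1$ if $\mathscr D(J\mid S)\ge c$.
2. $T_{JS}=0$ if $\mathscr D(J\mid S)\le c'$.
3. $\mathscr D(J\mid S)\ge c''\mathscr D(J'\mid S)$ if $T_{JS}=T_{J'S}=1$ and $W_{JS}\ge W_{J'S}$.

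**Theorem 3.** *Suppose the data have finite second moments, $\mathrm E\langle\mathbf x_j,\varepsilon\rangle=0$ for all $j$, and Condition 1 holds. Put*
$$\Gamma=\Gamma_d(\mathrm EG),\qquad\gamma=\min(c'',c'/c),\qquad k_*=\left\lceil\frac\Gamma\gamma\log\Big(1+\frac{\mathscr E(\varnothing)}{c'}\Big)\right\rceil .$$
*If $K\ge d(k_*+1)+s_0$, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathscr E(\widehat S)-\mathscr E(S_0)\le\Gamma c\qquad\text{and}\qquad\widehat s\le dk_* .$$

The next theorem is deterministic. It does not require tests that are valid at every submodel. Define the noise level
$$\nu=\max\big\{\|P_U\varepsilon\|^2/|U|:\ S_0\subseteq U,\ |U|\le K\big\}.$$

**Theorem 4.** *Put $\Gamma=\Gamma_d(G)$, $k_1=\lceil\Gamma\log(1+\ell(\varnothing)/t)\rceil$ and $M=\Lambda(3s_0+16d\Gamma)$.*

*(a) If $t\ge48d\Lambda\nu$ and $K\ge M+d+s_0$, then Algorithm 2 completes at most $2k_1+2+K$ rounds, and $\widehat s\le M$.*

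*(b) If Step 3 is omitted, $t\ge2d\nu$ and $K\ge d(2k_1+3)+2s_0$, then $\widehat s\le d(2k_1+2)+s_0$.*

*In both cases,*
$$\|X\widehat\theta-X\theta_0\|\le\sqrt{\Gamma t}+\sqrt{\nu(\widehat s+s_0)} .$$

For convergence rates, consider a sequence of data sets with $p\to\infty$ and $K=K_n$.

**Condition 2 (Regularity).** The constants $d$, $\kappa$, $\sigma$ and $\lambda<d+1$ are fixed. Given $X$, the $\varepsilon_i$ are independent and satisfy $\mathrm E[e^{a\varepsilon_i}\mid X]\le e^{a^2\sigma^2/2}$ for all real $a$. With probability $1-o(1)$, $G$ is $\kappa$-comparable to a matrix $\Sigma$ with $\Lambda(\Sigma)\le\lambda$.

The disturbances may be heteroskedastic. The design requirement holds with $\Sigma=G$ and $d=\lfloor\lambda\rfloor$ whenever $L\le\lambda$.

**Theorem 5.** *Suppose Condition 2 holds, and run Algorithm 2 with $t=384\,\kappa d(d+1)\sigma^2\log p/n$.*

*(a) If $s_0^\lambda=o(K_n)$, then with probability $1-o(1)$,*
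$$\|X\widehat\theta-X\theta_0\|^2=O\Big(\frac{s_0^\lambda\log p}{n}\Big),\qquad\widehat s=O(s_0^\lambda).$$

*(b) If $s_0=o(K_n)$ and $\Sigma$ satisfies either part of Theorem 2 with fixed constants, then with probability $1-o(1)$,*
$$\|X\widehat\theta-X\theta_0\|^2=O\Big(\frac{s_0\log p}{n}\Big),\qquad\widehat s=O(s_0).$$

Neither the threshold nor the implied constants involve an eigenvalue of $G$, and the magnitudes of the coefficients are unrestricted. If $\ell(\varnothing)$ is at most polynomial in $n$, Theorem 4(b) covers purely forward selection. Both bounds, and the required size of $K_n$, are then multiplied by $\log n$.

## 4. Sharpness

The next theorem shows that the depth cannot be reduced.

**Theorem 6.** *Let $d\ge1$, $n\ge p\ge d+1$ and $0<c'<1$. There are a nonrandom design with unit diagonal and $L<d+1$ at every order $K$, and a parameter with $s_0=d+1$, such that*
$$\|X\theta_0\|=1\qquad\text{and}\qquad\|P_JX\theta_0\|^2\le c'\ \text{ for all }|J|\le d .$$
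*With mean-zero disturbances, Algorithm 1 therefore returns the empty model, and has prediction error one, whenever its tests obey part 2 of Condition 1. A design of the same kind with all nonzero coefficients equal to one leaves squared error at least $\sqrt{c'/2}$.*

Consider the class of all designs with $L\le L_0$. If $d<\lfloor L_0\rfloor$, the class contains the designs of Theorem 6. If $d\ge\lfloor L_0\rfloor$, Theorems 1 and 5 apply. So $\lfloor L_0\rfloor$ is exactly the depth needed for this class.

Further depth does not restore the Lasso rate when only $\Lambda$ is bounded.

**Theorem 7.** *Let $a\ge2$, let $s_0=p$ be a power of two, and let $n\ge2s_0$. There are a nonrandom design with unit diagonal and $\Lambda\le2^{a+2}$ at every order $K$, and a parameter $\theta_0\ne0$, such that*
$$\max_{|J|\le d}\|P_JX\theta_0\|^2\le2\,(4d/s_0)^a\,\|X\theta_0\|^2\qquad\text{for all }1\le d\le s_0/4 .$$
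*Hence $\Gamma_d\ge\frac12(s_0/4d)^a$. After $\theta_0$ is rescaled, Algorithm 1 has squared error at least $\frac12(s_0/4d)^ac'$ whenever the disturbances have mean zero and the tests obey part 2 of Condition 1.*

Theorem 7 concerns $\Lambda$ and makes no claim about $L$. When $L>2$ is bounded and neither part of Theorem 2 applies, this paper does not determine whether the exponent in Theorem 5(a) can be lowered to one.

## 5. Examples

### 5.1. Diagonally Dominant Designs

Suppose $L\le2$. Then each $\Theta=G_U^{-1}$ is diagonally dominant, and
$$\Theta=\sum_{j<k}|\Theta_{jk}|\,w_{jk}w_{jk}'+\sum_j\Big(\Theta_{jj}-\sum_{k\ne j}|\Theta_{jk}|\Big)e_je_j',$$
where $w_{jk}=e_j+\mathrm{sign}(\Theta_{jk})e_k$. The factor width is therefore at most two, and tests of pairs attain the Lasso rate. This covers the correlations $\rho^{|j-k|}$ uniformly over $|\rho|<1$.

### 5.2. Factor Designs

**Lemma 2.** *Let $\Sigma=\Sigma_0+FF'$, where $F$ has $r$ columns. If $(\Sigma_0)_U^{-1}$ has factor width at most $d_0$, then $\Sigma_U^{-1}$ has factor width at most $d_0(r+1)$.*

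Suppose the $x_i$ are independent $N(0,\Sigma)$, with $\Sigma_0$ diagonal and positive and $r$ fixed. Suppose $s_0\log p=o(n)$, and choose $K_n$ with $s_0=o(K_n)$ and $K_n\log p=o(n)$.

The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Apply this to each $X_U\Sigma_U^{-1/2}$ with $x=2\sqrt{K_n\log p}$. A union bound shows that $G$ is $2$-comparable to $\Sigma$ with probability $1-o(1)$.

With disturbances as in Condition 2, Lemma 2 and Theorem 5(b) now apply at depth $r+1$. They give squared error $O(s_0\log p/n)$ and $\widehat s=O(s_0)$, uniformly over all loadings and idiosyncratic variances. The factors are never estimated. By Lemma 1, the conclusion extends to any $\Sigma_0$ that is comparable, with a fixed constant, to a diagonal matrix.

## 6. Conclusion

A bound on the residualizing vectors $\eta_{jS}$ is by itself enough for forward selection to attain a rate $\mathrm{poly}(s_0)\log p/n$. The integer part of the bound is the number of covariates that must be tested together.

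## Appendix A. Proofs

The proofs repeatedly use the following consequence of Definition 1:
$$\sum_{j\in U}\langle u_{j|U},f\rangle^2\le\Lambda\|P_Uf\|^2\qquad(|U|\le K).\tag{A.1}$$
It holds because the $u_{j|U}$ lie in the range of $P_U$ and have Gram matrix $R_U$.

### A.1. Proof of Theorem 1

Let $\Theta=G_U^{-1}$. The matrix $R_U$ is similar to $\mathrm{Diag}(\Theta)^{-1}\Theta$, whose $j$th row is $\eta_{j,U\setminus j}$ up to ordering. A spectral radius is at most the largest absolute row sum, so $\Lambda\le L$. If $G$ has unit diagonal, then $\Theta_{jj}\ge1$. Hence $\lambda_{\max}(R_U)\le\lambda_{\max}(\Theta)\le1/\varphi_{\min}(K)$.

Now fix disjoint $S,T$ with $|S\cup T|\le K$, and write $D(A)=D_f(A\mid S)$. For $A\subseteq T$, apply (A.1) to $f-P_Sf$ with $U=S\cup A$. The right side is $\Lambda D(A)$. The term indexed by $j\in A$ equals $D(A)-D(A\setminus j)$. Therefore
$$\sum_{j\in A}\big[D(A)-D(A\setminus j)\big]\le\Lambda D(A).\tag{A.2}$$

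Let $\bar D_m$ be the average of $D(A)$ over subsets of $T$ of size $m$. Averaging (A.2) gives $\bar D_{m-1}\ge(1-\Lambda/m)\bar D_m$. The factor is positive for $m\ge d+1$. For $|T|\ge d$, iteration gives
$$D(T)\le\bar D_d\prod_{m=d+1}^{|T|}\frac m{m-\Lambda}.$$
The case $|T|<d$ is trivial, so this proves the first bound on $\Gamma_d$. If $\Lambda\le d$, the product is at most $\binom{|T|}d$, which proves (2.2).

Since $\Lambda\ge1$, Bernoulli's inequality gives
$$\frac m{m-\Lambda}\le\Big(\frac{m+1-\Lambda}{m-\Lambda}\Big)^\Lambda .$$
Use this for $m\ge d+2$. These factors telescope to at most $|T|^\Lambda$, because $d+2-\Lambda>1$. Thus
$$D(T)\le\frac{d+1}{d+1-\Lambda}\,|T|^\Lambda\max_{J\subseteq T,\,|J|\le d}D(J).\tag{A.3}$$
This is the second bound. ∎

### A.2. Proof of Theorem 2

**Part (a).** Fix $S,T,f$, and replace $f$ and the covariates in $T$ by their residuals on $S$. Regression coefficients among the residualized covariates are subvectors of the original coefficient vectors. They therefore satisfy the same tail bound, and each has absolute value at most $B$. Put
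$$\mu=\max_{J\subseteq T,\,|J|\le d}\|P_Jf\|,\qquad z=\max_{A\subseteq T,\ j\in A}|\langle u_{j|A},f\rangle| .$$
Gram–Schmidt orthogonalization gives
$$\|P_Nf\|^2\le|N|z^2\qquad(N\subseteq T).\tag{A.4}$$
It remains to bound $z$ by a multiple of $\mu$.

Choose $(j,A)$ attaining $z$, and put $u=u_{j|A}$. Let $\beta$ be the coefficient vector of $\mathbf x_j$ on $A\setminus j$. Let $N_k$ consist of $j$ and the indices of the $k-1$ largest $|\beta_i|$, with ties broken in a fixed order. For $k\ge|A|$, set $N_k=A$.

For $j\in N\subseteq A$, let $r_N$ be the residual of $\mathbf x_j$ on $N\setminus j$. Expanding $r_A$ gives
$$\|r_A\|^2=\langle r_A,r_N\rangle=\|r_N\|^2\Big(1-\sum_{i\in A\setminus N}\beta_i\gamma_i\Big),\qquad\gamma_i=\frac{\langle\mathbf x_i,r_N\rangle}{\|r_N\|^2}.$$
Here $\gamma_i$ is the coefficient on $\mathbf x_j$ in the regression of $\mathbf x_i$ on $N$, so $|\gamma_i|\le B$. The vector $u$ is orthogonal to the covariates in $N\setminus j$, so $\|P_Nu\|^2=\|r_A\|^2/\|r_N\|^2$. Hence
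$$\|u-P_{N_k}u\|^2\le B^2k^{-b}.\tag{A.5}$$

For an integer $m\ge1$, write
$$u=P_{N_m}u+\sum_{i\ge0}\big(P_{N_{2^{i+1}m}}-P_{N_{2^im}}\big)u .$$
The $i$th summand lies in the span of at most $2^{i+1}m$ covariates. Take inner products with $f$, and apply (A.4) and (A.5):
$$z\le\|P_{N_m}f\|+\sum_{i\ge0}B(2^im)^{-b/2}(2^{i+1}m)^{1/2}z
=\|P_{N_m}f\|+\frac{\sqrt2\,B\,m^{(1-b)/2}}{1-2^{(1-b)/2}}\,z .$$
Since $b>1$, some $m=m(B,b)$ makes the last coefficient at most $1/2$. Then (A.3) gives
$$z^2\le4\|P_{N_m}f\|^2\le\frac{4(d+1)m^\Lambda}{d+1-\Lambda}\,\mu^2 .$$
Apply (A.4) with $N=T$ to finish.

**Part (b).** If $w$ has at most $d$ nonzero entries, then $(w'h)^2\le d\sum_jw_j^2h_j^2$. Summing over a decomposition of $G_U^{-1}$ gives $\Lambda\le d$.

In (2.1), $H^{-1}$ is a principal submatrix of $G_{S\cup T}^{-1}$. So $H^{-1}=\sum_aw_aw_a'$, where $w_a$ is supported on a set $J_a\subseteq T$ of size at most $d$. By Cauchy–Schwarz,
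$$h'H^{-1}h=\sum_a(w_a'h)^2\le\sum_a(w_a'Hw_a)\;h_{J_a}'H_{J_a}^{-1}h_{J_a}.$$
Finally, $\sum_aw_a'Hw_a=\mathrm{tr}(HH^{-1})=|T|\le s_0$. ∎

### A.3. Proofs of Lemmas 1 and 2

**Lemma 1.** Inversion reverses the semidefinite order, so
$$G_U^{-1}\preceq c^{-1}\Sigma_U^{-1}\preceq c^{-1}\Lambda(\Sigma)\,\mathrm{Diag}(\Sigma_U^{-1})\preceq\kappa\Lambda(\Sigma)\,\mathrm{Diag}(G_U^{-1}).$$
Schur complements and principal submatrices preserve the order. For fixed $h$, each gain (2.1) computed from $G$ therefore lies between $(\kappa c)^{-1}$ and $c^{-1}$ times the gain computed from $\Sigma$. This gives the bound on $\Gamma_d$. ∎

**Lemma 2.** Write $(\Sigma_0)_U^{-1}=W'W$, where each row of $W$ has at most $d_0$ nonzero entries. Let $F_U$ be the rows of $F$ indexed by $U$. Put
$$A=\begin{pmatrix}WF_U\\ I_r\end{pmatrix},\qquad v=\begin{pmatrix}Wh\\0\end{pmatrix}.$$
The Woodbury identity and the determinant formula for distance to a subspace give
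$$h'\Sigma_U^{-1}h=\min_{\xi\in\mathbb R^r}\|v-A\xi\|_2^2=\frac{\det([v\ A]'[v\ A])}{\det(A'A)} .$$
By Cauchy–Binet, the numerator is the sum of the squared minors of $[v\ A]$ of order $r+1$. Each minor is a linear function of $r+1$ entries of $v$. It is therefore a linear function of at most $d_0(r+1)$ entries of $h$. ∎

### A.4. Proof of Theorem 3

Use the inner product $\mathrm E\langle\cdot,\cdot\rangle$, and work on the event in Condition 1. Let $S^k$ be the model after $k\le k_*$ steps. Put $e_k=\mathscr E(S^k)-\mathscr E(S_0)$, and let $g_k$ be the largest admissible gain at $S^k$. Orthogonality of $\varepsilon$ implies that $S_0$ minimizes $\mathscr E$. Together with Definition 2, this gives
$$g_k\le e_k=\mathscr D(S_0\setminus S^k\mid S^k)\le\Gamma g_k .$$

Suppose a step is taken from $S^k$. If the test of a best group rejects, the selected group gains at least $c''g_k$. Otherwise $g_k<c$, and the selected group gains more than $c'>(c'/c)g_k$. In both cases $e_{k+1}\le(1-\gamma/\Gamma)e_k$.

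If step $k_*$ is reached, then $g_{k_*}\le e_{k_*}\le c'$, and no test rejects. So the algorithm stops at some $k\le k_*$. At that point $g_k<c$, and hence $e_k\le\Gamma c$. ∎

### A.5. Proof of Theorem 4

The following lemma shows that a model with many false covariates contains one that is cheap to delete.

**Lemma 3.** *Let $|S\cup S_0|\le K$ and $m=|S\setminus S_0|>\Lambda s_0$. Then*
$$\min_{j\in S\setminus S_0}\big[\ell(S\setminus j)-\ell(S)\big]\le\frac{\Lambda\|P_Sy-X\theta_0\|^2}{m-\Lambda s_0}.$$

*Proof.* Put $U=S\cup S_0$. For $j\in S\setminus S_0$, let
$$q_j=\|P_Su_{j|U}\|^2,\qquad c_j=\ell(S\setminus j)-\ell(S)=\langle u_{j|S},y\rangle^2 .$$
The vector $u_{j|U}$ is orthogonal to $X\theta_0$ and to the covariates in $S\setminus j$. Thus $P_Su_{j|U}$ is a multiple of $u_{j|S}$, and
$$\langle u_{j|U},P_Sy-X\theta_0\rangle^2=q_jc_j .$$
By (A.1), $\sum_jq_jc_j\le\Lambda\|P_Sy-X\theta_0\|^2$.

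The projection $P_U-P_S$ has rank at most $s_0$. Applying (A.1) to each vector of an orthonormal basis of its range gives
$$\sum_j(1-q_j)=\sum_j\|(P_U-P_S)u_{j|U}\|^2\le\Lambda s_0 .$$
Hence $\sum_jq_j\ge m-\Lambda s_0$, and the lemma follows. ∎

**Basic inequalities.** Let $U=S\cup S_0$ have size at most $K$. Put $e(S)=\ell(S)-\ell(S_0)$. Let $g(S)$ be the largest admissible gain, or zero if there is no admissible group. Definition 2 and the identity $P_Uy=X\theta_0+P_U\varepsilon$ give
$$e(S)\le\ell(S)-\ell(U)\le\Gamma g(S),\tag{A.6}$$
$$-e(S)\le\ell(S_0)-\ell(U)\le\|P_U\varepsilon\|^2\le\nu|U|,\tag{A.7}$$
$$\|P_Sy-X\theta_0\|\le\sqrt{\ell(S)-\ell(U)}+\sqrt{\nu|U|}.\tag{A.8}$$
At termination $g(\widehat S)\le t$. The prediction bound therefore follows from (A.6) and (A.8) once the size bounds are proved.

**Part (a).** The claim is that every round ends with at most $M$ covariates. Suppose a round starts at $S$ with $|S|\le M$ and has gain $g>t$. Every model $S'$ visited after Step 2 satisfies $|S'|\le M+d$ and $\ell(S')\le\ell(S)-g/2$.

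Suppose $|S'|>M$. Put $U'=S'\cup S_0$ and $m=|S'\setminus S_0|$. Then
$$m>2\Lambda s_0+16d\Lambda\Gamma,\qquad |U'|=m+s_0\le\min(3m/2,\,K).$$
By (A.6) at $S$ and (A.7) at $S'$, $\ell(S')-\ell(U')\le\Gamma g+\nu|U'|$. Then (A.8) gives
$$\|P_{S'}y-X\theta_0\|^2\le2\Gamma g+4\nu|U'|\le2\Gamma g+6\nu m .$$
Since $m-\Lambda s_0\ge m/2$, Lemma 3 supplies a deletion whose cost is at most
$$\frac{4\Lambda\Gamma g}m+12\Lambda\nu\le\frac g{4d}+\frac t{4d}\le\frac g{2d}.$$
So Step 3 makes a deletion whenever the size exceeds $M$. At most $d$ deletions are needed, which proves the claim.

Each round lowers $e$ by at least $g/2\ge\max(e/\Gamma,t)/2$. Since $e(\varnothing)\le\ell(\varnothing)$, it follows that $e\le t$ after $2k_1$ rounds. Also $e\ge-\nu K\ge-tK/48$ throughout, by (A.7). At most $2+K$ further rounds are therefore possible.

**Part (b).** Each round now lowers $e$ by $g\ge\max(e/\Gamma,t)$. Suppose $k=\lfloor2k_1+2+s_0/d\rfloor+1$ rounds are completed. All models visited so far satisfy $|S\cup S_0|\le dk+s_0\le K$. After $k_1$ rounds $e\le t$, so after $k$ rounds (A.7) gives
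$$-\frac t{2d}(dk+s_0)\le e\le t-(k-k_1)t .$$
This implies $k\le2k_1+2+s_0/d$, a contradiction. Each round adds at most $d$ covariates, which gives the size bound. ∎

### A.6. Proof of Theorem 5

For disturbances as in Condition 2 and a fixed projection $P$ of rank $k$, Theorem 2.1 of Hsu, Kakade and Zhang (2012) gives
$$\Pr\big(\varepsilon'P\varepsilon>\sigma^2(k+2\sqrt{kx}+2x)\big)\le e^{-x}.$$
Condition on $X$ and take $x=2k\log p$. Sum over the at most $p^k$ sets of each size $k$. For $p\ge3$, this gives $\nu\le8\sigma^2\log p/n$ with probability at least $1-1/(p-1)$.

By Lemma 1, $\Lambda(G)\le\kappa(d+1)$, so $t\ge48d\Lambda(G)\nu$. Lemma 1 and Theorem 1 give $\Gamma_d(G)=O(s_0^\lambda)$ in case (a). Lemma 1 and Theorem 2 give $\Gamma_d(G)=O(s_0)$ in case (b). In either case, $K_n\ge M+d+s_0$ for large $n$, and Theorem 4(a) applies. ∎

### A.7. Proof of Theorem 6

Fix $\omega\in(0,1)$, and define $\rho\in(0,1/d)$ by $d(1-d\rho)=\omega$. Give the first $d+1$ covariates unit norms and pairwise inner products $-\rho$. Their Gram matrix has eigenvalues $1+\rho$ and $1-d\rho$, both positive. Take the remaining covariates orthonormal and orthogonal to this block.

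Regress one member of the block on $k\le d$ others. Every coefficient equals $-\rho/(1-(k-1)\rho)$. Therefore
$$L\le\frac{1+\rho}{1-(d-1)\rho}<d+1,$$
where the last inequality is equivalent to $d\rho<1$.

Let $f=\mathbf x_1+\dots+\mathbf x_{d+1}$. Then $\langle f,\mathbf x_j\rangle=1-d\rho$ within the block, and $\|f\|^2=(d+1)(1-d\rho)\in[\omega,2\omega]$. If $J$ contains $k\le d$ members of the block, then
$$\frac{\|P_Jf\|^2}{\|f\|^2}=\frac{k(1-d\rho)}{(d+1)(1-(k-1)\rho)}\le d(1-d\rho)=\omega .$$
For the first claim, take $\omega=c'$ and $X\theta_0=f/\|f\|$. For unit coefficients, take $\omega=\sqrt{c'/2}$ and $X\theta_0=f$. In both cases $\mathscr D(J\mid\varnothing)=\|P_JX\theta_0\|^2\le c'$, so no test rejects at the first step. ∎

### A.8. Proof of Theorem 7

**Construction.** Write $s=s_0=2^q$, $\rho=2^{a-1}\ge2$ and $\zeta^2=(2\rho)^{-q}$. Index the covariates by the leaves of a binary tree of depth $q$. Let $v_l(j)$ be the ancestor of leaf $j$ at level $l$, with $v_q(j)=j$. Choose orthonormal vectors $e_0$ and $e_v$, one $e_v$ for each non-root node. Let $\bar e_l$ be the average of the $e_v$ at level $l$. Define
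$$\mathbf x_j=\zeta e_0+\sum_{l=1}^q\rho^{-l/2}\big(e_{v_l(j)}-\bar e_l\big).$$
The components along $e_0$ and level $q$ show that these vectors are linearly independent. They have equal norms, so a common rescaling gives unit diagonal. Take $X\theta_0=e_0=(s\zeta)^{-1}\sum_j\mathbf x_j$.

**Small groups explain little.** Let $|J|\le d$, and choose $l\le q$ with $2d\le2^l<4d$. At least $2^{l-1}$ nodes at level $l$ are not ancestors of any member of $J$. If $\sum_{j\in J}w_j=1$, then $\sum_jw_j\mathbf x_j$ has coordinate $-\rho^{-l/2}2^{-l}$ at each such node. Its squared norm is thus at least $(2\rho)^{-l}/2$, while its inner product with $e_0$ is $\zeta$. Combinations with $\sum_jw_j=0$ are orthogonal to $e_0$. Hence
$$\|P_Je_0\|^2\le2(2\rho)^{l-q}=2(2^l/s)^a\le2(4d/s)^a .$$
Rescaling $\theta_0$ so that $\|X\theta_0\|^2=\frac12(s/4d)^ac'$ makes every first-step gain at most $c'$.

**The index is bounded.** Let $|U|\ge2$ and $\Theta=G_U^{-1}$. For $j\in U$, let $l_j$ be the first level at which the ancestor of $j$ is shared with no other member of $U$. Some other $k\in U$ shares the ancestor at level $l_j-1$. Therefore
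$$\Theta_{jj}^{-1}\le\|\mathbf x_j-\mathbf x_k\|^2=2\sum_{l=l_j}^q\rho^{-l}\le4\rho^{-l_j}.\tag{A.9}$$

Define vectors $z_j$ as follows.

- If $l_j<q$, set $z_j=\rho^{(l_j+1)/2}(e_v-e_{v'})$, where $v=v_{l_j+1}(j)$ and $v'$ is its sibling.
- If $l_j=q$, set $z_j=\rho^{q/2}e_{v_q(j)}+(s\zeta)^{-1}e_0$.

In both cases $\langle z_j,\mathbf x_k\rangle=\mathbf 1\{j=k\}$ for $k\in U$. Different $z_j$ use different tree nodes.

The quantity $h'\Theta h$ is the least squared norm of a vector $z$ with $\langle z,\mathbf x_j\rangle=h_j$ for all $j\in U$. Take $z=\sum_jh_jz_j$. By Cauchy–Schwarz, its squared $e_0$ coordinate is at most
$$(s\zeta^2)^{-1}\sum_{l_j=q}h_j^2=\rho^q\sum_{l_j=q}h_j^2 .$$
Together with (A.9), this gives
$$h'\Theta h\le2\rho\sum_{j\in U}\rho^{l_j}h_j^2\le8\rho\sum_{j\in U}\Theta_{jj}h_j^2 .$$
Thus $\Lambda\le8\rho=2^{a+2}$. ∎
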